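\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\inbox}[1]{\par\medskip\noindent
  \fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{A short proof that slow examples for adaptive cubic
  regularization are not isolated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive cubic regularization algorithm may need
$\lceil\epsilon^{-3/(3-q)}\rceil$ iterations to find an
$\epsilon$-approximate critical point of order $q\in\{1,2\}$. According
to Toint \cite{Toin24}, the univariate functions on which this happens
form a set of nonzero measure. This note gives a shorter proof, which
uses no interpolation theorem and treats both orders together. The
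example is a staircase made of copies of one cubic polynomial. The
argument also yields more: convergence is equally slow for every function
in an explicit $C^2$ neighbourhood of the staircase.
\end{abstract}

{\small\textbf{Keywords:} evaluation complexity, cubic regularization,
worst-case examples, nonconvex optimization.}

\section{Introduction}

Cubic regularization of Newton's method
\cite{Grie81,NestPoly06,CartGoulToin11} and its higher-degree extensions
\cite{BirgGardMartSantToin17} owe much of their interest to their
worst-case guarantees on nonconvex problems, of which the monograph
\cite{CartGoulToin22} gives a full account. The adaptive cubic method,
{\sf AR2}, finds an $\epsilon$-approximate critical point of order
$q\in\{1,2\}$ within $\mathcal{O}(\epsilon^{-3/(3-q)})$ evaluations. The
exponent cannot be improved: see
\cite{CartGoulToin10,CarmDuchHindSidf20} for $q=1$ and
\cite{CartGoulToin22} for both orders. Toint \cite{Toin24} examined
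whether the functions attaining the bound are isolated, and concluded that
they form a set of nonzero measure. His proof, the only one we know of,
prescribes perturbed values and derivatives at all iterates, checks their
compatibility separately for each $q$, and applies a Hermite interpolation
theorem \cite[Theorem~A.9.2]{CartGoulToin22}. The conclusion then comes
from the proof of that theorem and a Jacobian computation.

This note starts from the function instead of the iterates. Where the
objective is a cubic whose third derivative equals the regularization
parameter, the model for forward steps is that cubic itself. The step
therefore ends at the cubic's local minimizer, wherever it starts. On a
staircase of such cubics, an error in the position of one iterate is not
passed on to the next, and the whole proof reduces to the study of a
single step.

The iteration count, the scale of the steps and the constant
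regularization parameter are taken from \cite{CartGoulToin22,Toin24}.
Building a hard function by repeating and rescaling a fixed profile is
also a known device \cite{CarmDuchHindSidf20,ChewBubeSali22}. The closest
instance we know is the smooth ``Newton chain'' used for trust-region
methods in \cite{JianMaruJianTake26}. What we add is the cubic profile,
and the stability that comes with it.

Section~\ref{context-s} recalls the algorithm and
Section~\ref{example-s} analyzes the example.
Section~\ref{discussion-s} deduces the statement on measure and compares
it with that of \cite{Toin24}.

\section{The context}\label{context-s}

Only univariate problems are needed. For $f\in C^2(\R)$, let
$T_f(x,s)=f(x)+f'(x)s+\frac12f''(x)s^2$. The criticality measures of
\cite{CartGoulToin22,Toin24} are then
\[
\phi_{f,1}(x)=|f'(x)|
\quad\mbox{and}\quad
\phi_{f,2}(x)=f(x)-\min_{|d|\le1}T_f(x,d).
\]
Trying $d=\pm1$ gives the first of the bounds
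\begin{equation}\label{phi}
-\tfrac12f''(x)\le\phi_{f,2}(x)\le|f'(x)|+\tfrac12|f''(x)|,
\end{equation}
and the triangle inequality gives the second.

\inbox{\textbf{Algorithm 2.1: {\sf AR2} with exact steps}

\smallskip
The data are $q\in\{1,2\}$, $\epsilon\in(0,1]$, $x_0$,
$\sigma_0\ge\sigma_{\min}>0$, $0<\eta_1\le\eta_2<1$ and
$0<\gamma_1<1<\gamma_2<\gamma_3$. For $k=0,1,\ldots$:
\begin{description}
\item[Step 1.] Stop if $\phi_{f,j}(x_k)<\epsilon/j$ for all
  $j\in\{1,\ldots,q\}$.
\item[Step 2.] Find a global minimizer $s_k$ of
  $m_k(s)=T_f(x_k,s)+\frac16\sigma_k|s|^3$.
\item[Step 3.] Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[f(x_k)-T_f(x_k,s_k)]$.
  If $\rho_k\ge\eta_1$, the iteration is \emph{successful} and
  $x_{k+1}=x_k+s_k$. If not, $x_{k+1}=x_k$.
\item[Step 4.] Pick $\sigma_{k+1}$ in
  $[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]$ if $\rho_k\ge\eta_2$,
  in $[\sigma_k,\gamma_2\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and
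  in $[\gamma_2\sigma_k,\gamma_3\sigma_k]$ if $\rho_k<\eta_1$.
\end{description}}

A successful iteration costs one evaluation of each of $f$, $f'$ and
$f''$. If $f$ is bounded below and $f''$ is Lipschitz continuous, the
total number of evaluations is $\mathcal{O}(\epsilon^{-3/(3-q)})$
\cite[Theorem~12.2.14]{CartGoulToin22}. This bound explains the word
``slow'', but our proofs do not use it.

Like \cite{Toin24}, we study the run for which
\[
x_0=0,\qquad \sigma_0=2,\qquad
\sigma_{k+1}=\sigma_k\ \mbox{ after each successful iteration}.
\]
Step~4 always permits this choice. The other constants are arbitrary.

\section{The example}\label{example-s}

Given $q\in\{1,2\}$ and $\epsilon\in(0,1]$, set
\[
h=\epsilon^{1/(3-q)},\qquad
N=\lceil h^{-3}\rceil=\lceil\epsilon^{-3/(3-q)}\rceil,\qquad
J=[-h,(3N+1)h].
\]
This section proves the following result.

\inbox{\begin{theorem}\label{ball-t}\rm
There is a function $f_\epsilon\in C^\infty(\R)$, bounded together with
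its first three derivatives by an absolute constant $\kappa_0$, such that
{\sf AR2} takes exactly $N$ iterations, all successful, on every
$f\in C^2(\R)$ satisfying
\begin{equation}\label{ball}
\max_{x\in J}|f^{(j)}(x)-f_\epsilon^{(j)}(x)|<\tfrac15h^{3-j}
\qquad(j=0,1,2).
\end{equation}
\end{theorem}}

\paragraph{The staircase.}
Consider the cubic
\[
P(u)=\tfrac13u^3-u^2-3u,\qquad P'(u)=(u+1)(u-3),\qquad P''(u)=2u-2.
\]
For $|u|\le\frac14$, it satisfies
\begin{equation}\label{Pbounds}
|P(u)|<1\quad\mbox{and}\quad P'(u),\,P''(u)\in[-\tfrac72,-\tfrac32].
\end{equation}
Fix a $C^\infty$ cutoff $\chi$ equal to $1$ on $[-\frac14,\frac14]$ and to
$0$ outside $(-1,1)$. One stair is given by
\[
\psi(t)=50+\chi(t)P(t)\ \ (t\le0),\qquad
\psi(t)=\chi(t)\,[50+P(t)]\ \ (t\ge0).
\]
This smooth function equals $50$ for $t\le-1$, $50+P(t)$ for
$|t|\le\frac14$, and $0$ for $t\ge1$. Define
\[
F(t)=\sum_{k=0}^{N-1}\psi(t-3k)
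\quad\mbox{and}\quad
f_\epsilon(x)=h^3F(x/h).
\]
The derivatives of the summands have disjoint supports, so
$|F^{(j)}|\le\|\psi^{(j)}\|_\infty$ for $j\ge1$, while
$|F|\le N\|\psi\|_\infty$. Since $h\le1$ and $Nh^3\le2$, we may take
$\kappa_0=2\max_{0\le j\le3}\|\psi^{(j)}\|_\infty$. On the intervals
$I_k=[3k-\frac14,3k+\frac14]$, we have
\begin{equation}\label{stairs}
F(t)=50(N-k)+P(t-3k)\ \ (t\in I_k,\ 0\le k<N),
\qquad F(t)=0\ \ (t\in I_N).
\end{equation}

\paragraph{One iteration.}
Let $f$ satisfy \eqref{ball}, and write $f(x)=h^3G(x/h)$ and $x_k=ht_k$.
Then $|G^{(j)}-F^{(j)}|<\frac15$ on $I_0,\ldots,I_N$ for $j=0,1,2$. We
show by induction that $t_k\in I_k$ and $\sigma_k=2$ for $0\le k\le N$.
This holds for $k=0$. Suppose that it holds for some $k<N$, and put
\[
u=t_k-3k,\qquad a=G'(t_k),\qquad b=G''(t_k).
\]
By \eqref{Pbounds} and \eqref{stairs}, both $a$ and $b$ lie in $(-4,-1)$.
Hence $f^{(q)}(x_k)=\epsilon\,G^{(q)}(t_k)<-\epsilon$. Using \eqref{phi}
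if $q=2$, we get $\phi_{f,q}(x_k)>\epsilon/q$, and the algorithm does not
stop at $x_k$.

The model is
\[
m_k(hs)=f(x_k)+h^3\mu(s),\qquad \mu(s)=as+\tfrac12bs^2+\tfrac13|s|^3.
\]
Because $a<0$, we have $\mu(s)<\mu(-s)$ for $s>0$. For the same reason,
the derivative $\mu'(s)=a+bs+s^2$ on $s\ge0$ has exactly one root $s_*$,
where it changes from negative to positive. Thus $s_*$ is the unique
global minimizer of $\mu$, and $s_k=hs_*$. To locate it, we use the
identity $P'(u)+P''(u)s+s^2=P'(u+s)$, which gives
\[
|\mu'(s)-P'(u+s)|\le\tfrac15(1+s)\le\tfrac9{10}
\qquad(0\le s\le\tfrac72).
\]
As $P'(\frac{11}4)=-\frac{15}{16}$ and $P'(\frac{13}4)=\frac{17}{16}$, it
follows that $\mu'(\frac{11}4-u)<0<\mu'(\frac{13}4-u)$. Therefore
\[
t_k+s_*\in I_{k+1}\quad\mbox{and}\quad 0<s_*<\tfrac72.
\]

By \eqref{Pbounds} and \eqref{stairs}, $G$ is within $\frac65$ of
$50(N-i)$ on each $I_i$, so $G(t_k)-G(t_k+s_*)>47$. On the other hand,
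$0<-as_*-\frac12bs_*^2<4s_*+2s_*^2<39$. The quotient of these two
decreases is $\rho_k$, so $\rho_k>1$ and the iteration is successful.
Hence $t_{k+1}=t_k+s_*\in I_{k+1}$ and $\sigma_{k+1}=2$, which completes
the induction.

\paragraph{Termination.}
Since $t_N\in I_N$, where $F$ vanishes, we have
$|f'(x_N)|<h^2/5\le\epsilon/5$ and $|f''(x_N)|<h/5$. The first inequality
is enough to stop if $q=1$. If $q=2$, then $h=\epsilon$, and \eqref{phi}
also gives $\phi_{f,2}(x_N)<\epsilon/5+\epsilon/10<\epsilon/2$. The
algorithm thus stops at $x_N$, and Theorem~\ref{ball-t} is proved.
\hfill$\Box$

\section{Discussion}\label{discussion-s}

Slow convergence is of interest only for functions whose bounds do not
deteriorate with $\epsilon$. We therefore fix any $\kappa\ge\kappa_0+1$,
and let $\calF$ be the set of $f\in C^2(\R)$ for which $|f|$, $|f'|$,
$|f''|$ and the Lipschitz constant of $f''$ are at most $\kappa$. Let
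$\calS_\epsilon$ consist of those $f\in\calF$ on which {\sf AR2} takes
exactly $N$ iterations, all successful.

The conclusion of \cite{Toin24} does not name a measure. Its wording
refers to the standard topology on continuous functions, while its proof
concerns the volume of the set of admissible values and derivatives at the
iterates. Theorem~\ref{ball-t} gives the conclusion in both senses.

For the first, give $\calF$ the topology of uniform convergence on compact
sets, which is metrizable. Suppose that $f_n\to f$ in $\calF$. By the
Arzel\`a--Ascoli theorem, every subsequence has a further subsequence
converging in $C^2(J)$, and the limit can only be $f$. So $f_n\to f$ in
$C^2(J)$. The strict inequalities \eqref{ball} therefore define an open
subset of $\calF$. This subset contains $f_\epsilon$ and is contained in
$\calS_\epsilon$.

For the second, choose an absolute constant $c>0$ so small that, for all
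$w\in[-c,c]^3$ and $|u|\le\frac14$, the bump
\[
B_{w,u}(t)=\chi(t)\left[w_0+w_1(t-u)+\tfrac12w_2(t-u)^2\right]
\]
and its first three derivatives are less than $\frac15$ in absolute value.
Take any $w^0,\ldots,w^N\in[-c,c]^3$. Starting from $G=F$, add to $G$ the
bump $B_{w^k,u_k}(t-3k)$ for $k=0,\ldots,N$ in turn, where $h(3k+u_k)$ is
the $k$-th iterate for the function $f(x)=h^3G(x/h)$ built so far. The
bumps have disjoint supports, so at every stage $f$ belongs to $\calF$ and
satisfies \eqref{ball}. By Section~\ref{example-s}, all steps are then
accepted and $|u_k|\le\frac14$. The $k$-th bump vanishes on $I_i$ for
$i\ne k$, and so does not move $x_0,\ldots,x_k$. The final function
$f\in\calS_\epsilon$ thus satisfies
\begin{equation}\label{free}
f^{(j)}(x_k)=f_\epsilon^{(j)}(x_k)+h^{3-j}w^k_j
\qquad(0\le j\le2,\ 0\le k\le N).
\end{equation}
Here $x_k$ depends only on $w^0,\ldots,w^{k-1}$, and does so continuously
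because $s_*$ is continuous in $(a,b)$. Whatever the earlier choices, the
three values at $x_k$ therefore range over a box of volume $8c^3h^6$. By
Fubini's theorem, the values \eqref{free} fill a compact set of volume
$(8c^3h^6)^{N+1}$. We have obtained the result of \cite{Toin24} in the
following form.

\inbox{\begin{theorem}\label{measure-t}\rm
Let $q\in\{1,2\}$ and $\epsilon\in(0,1]$. The set $\calS_\epsilon$, on
which {\sf AR2} takes exactly $N=\lceil\epsilon^{-3/(3-q)}\rceil$
iterations, has nonzero measure in both of the following senses.
\begin{enumerate}
\item It contains a nonempty open subset of $\calF$ for uniform
  convergence on compact sets, hence also for uniform convergence on $\R$.
  This subset has positive measure for every Borel measure with full
  support on $\calF$.
\item The vectors $\big(f(x_k),f'(x_k),f''(x_k)\big)_{k=0}^N$ generated by
  its members cover a set of positive Lebesgue measure in $\R^{3(N+1)}$.
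\end{enumerate}
\end{theorem}}

The ranges in \eqref{free} have lengths of order $h^3$, $h^2$ and $h$, as
do those in \cite{Toin24}, although we have not tried to match the
numerical constants. That paper obtains a finite-dimensional family of
interpolants for $\epsilon\le\frac14$, whereas Theorem~\ref{ball-t} allows
perturbations of any shape. Both results concern the run with constant
$\sigma_k$. Neither covers an implementation that insists on reducing
$\sigma_k$ when $\rho_k\ge\eta_2$.

Making both derivatives negative at the iterates is what allows one
profile to serve for both orders. It also matters for stability. In the
unperturbed second-order example of \cite{Toin24}, the slope at the
iterates is zero and the model has two opposite global minimizers. An
arbitrarily small perturbation can then reverse the step, so continuity
alone would not produce a slow neighbourhood of that example.

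Finally, the neighbourhood \eqref{ball} moves and narrows as $\epsilon$
decreases. There is thus no conflict with the $o(\epsilon^{-3/(3-q)})$
bound of \cite{GratSimToin24}, in which the function is held fixed while
$\epsilon$ tends to zero.

{\footnotesize
\begin{thebibliography}{10}

\bibitem{BirgGardMartSantToin17}
E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez, S.~A. Santos, and
Ph.~L. Toint.
Worst-case evaluation complexity for unconstrained nonlinear optimization
using high-order regularized models.
{\em Mathematical Programming}, 163(1):359--368, 2017.

\bibitem{CarmDuchHindSidf20}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
{\em Mathematical Programming}, 184:71--120, 2020.

\bibitem{CartGoulToin10}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
On the complexity of steepest descent, Newton's and regularized Newton's
methods for nonconvex unconstrained optimization.
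{\em SIAM Journal on Optimization}, 20(6):2833--2852, 2010.

\bibitem{CartGoulToin11}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
Adaptive cubic regularisation methods for unconstrained optimization.
Part II: worst-case function- and derivative-evaluation complexity.
{\em Mathematical Programming}, 130(2):295--319, 2011.

\bibitem{CartGoulToin22}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
{\em Evaluation complexity of algorithms for nonconvex optimization}.
MOS-SIAM Series on Optimization 30. SIAM, Philadelphia, 2022.

\bibitem{ChewBubeSali22}
S.~Chewi, S.~Bubeck, and A.~Salim.
On the complexity of finding stationary points of smooth functions in one
dimension. arXiv:2209.07513, 2022.

\bibitem{GratSimToin24}
S.~Gratton, C.-K. Sim, and Ph.~L. Toint.
Refining asymptotic complexity bounds for nonconvex optimization methods,
including why steepest descent is $o(\epsilon^{-2})$ rather than
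$\mathcal{O}(\epsilon^{-2})$. arXiv:2408.09124, 2024.

\bibitem{Grie81}
A.~Griewank.
The modification of Newton's method for unconstrained optimization by
bounding cubic terms.
Technical Report NA/12, DAMTP, University of Cambridge, 1981.

\bibitem{JianMaruJianTake26}
Y.~Jiang, N.~Marumo, B.~Jiang, and A.~Takeda.
The price of adaptivity for trust region methods in nonconvex
optimization. arXiv:2612.08428, 2026.

\bibitem{NestPoly06}
Yu.~Nesterov and B.~T. Polyak.
Cubic regularization of Newton method and its global performance.
{\em Mathematical Programming}, 108(1):177--205, 2006.

\bibitem{Toin24}
Ph.~L. Toint.
Examples of slow convergence for adaptive regularization optimization
methods are not isolated. arXiv:2409.16047, 2024. Also in
{\em Mathematical Programming}, 2025, doi:10.1007/s10107-025-02286-1.
Our comparisons refer to the arXiv version.

\end{thebibliography}
}
\end{document}
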